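# Beyond Two Questions: How Well Can an Interactive Questioner Plan Ahead?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A questioner can choose its next $k$ yes-or-no questions by looking ahead. Each answer multiplies the weight of the items that contradict it by a discount $\gamma$, and a plan is judged by the fraction $M$ of weight that survives the worst of the $2^k$ answer sequences. Yang and Tang introduced this rule and worked it out for $k=2$. We ask how good a plan can be found in randomized polynomial time when $k$ is part of the input, $\gamma$ is fixed, and questions may be repeated. Assume $\mathrm{NP}\ne\mathrm{RP}$. For the decline $1-M$, the approximation threshold is exactly $(1-e^{-(1-\gamma)})/(1-\gamma)$. For the gain $\ln(1/M)$, no constant ratio is possible at $\gamma=0$, but one is possible at every $\gamma>0$. The threshold for the gain is $1/(\ln(1/\gamma)+O(1))$ as $\gamma\to0$, and $1-\Theta(\sqrt{1-\gamma})$ as $\gamma\to1$. The square root comes from the adversarial choice of answers: against one fixed answer sequence, the loss is only $O(1-\gamma)$.**

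## I. Introduction

A user who cannot put a search target into words can often still say whether it has a given attribute. Yang and Tang [19] built a questioner on this observation. It keeps a weight for each item and asks about one tag at a time. Items that contradict an answer are discounted rather than deleted, since the user may have made a mistake. Their Interactive Heuristic Search (IHS) looks for the $k$ tags that remove the most weight under the least favorable answers. In their experiments this beats choosing one tag greedily.

With $m$ tags, a direct search examines $m^k$ plans and $2^k$ answer sequences for each. It is natural to ask whether a long lookahead can be afforded at all, and what must be given up to afford it. To our knowledge this question has not been studied. There are three obstacles.

**Many answers.** For one answer sequence, the removed weight is a concave coverage function. A plan must be good for $2^k$ sequences at once, and their minimum is not submodular.

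**Small surviving weight.** A long plan may remove nearly everything. A guarantee on the removed weight then says little, and we need one on the logarithm of what remains.

**Rounding.** If a fractional plan is rounded at random, the worst answers are chosen afterwards and can exploit every fluctuation.

We make three contributions. The algorithms are unconditional, and the matching limits assume $\mathrm{NP}\ne\mathrm{RP}$.

First, we find the exact approximation threshold of the IHS objective for every fixed discount. It equals the known threshold for a single answer sequence.

Second, we show that a positive discount makes the logarithmic objective approximable within a constant factor, which is impossible when mismatching items are deleted. We determine the best factor asymptotically as $\gamma\to0$.

Third, we show that the unavoidable loss in the logarithmic objective has order $\sqrt{1-\gamma}$ as $\gamma\to1$. The algorithm rests on a sampling inequality that holds for all distributions on the items simultaneously.

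Section II discusses earlier work, and Section III defines the problem. Section IV gives three planners, and Section V states the results. Section VI concludes. The proofs are in the Appendix.

## II. Related Work

**Question Selection.** Greedy splitting with soft weights is analyzed by Nowak [13]. The lookahead objective is Eq. (8) of [19], where no approximation guarantee is given for it. Selecting observations by Shannon information gain is submodular under conditional independence [8]. Our logarithmic objective is a min-entropy, to which that argument does not apply. Palamidessi and Romanelli [14] propose a conditional min-entropy as a criterion for greedy feature selection.

**Concave and Robust Coverage.** The closest results are those of Dudycz et al. [4] and Barman, Fawzi and Fermé [1]. For a single coverage function in which an element covered $j$ times earns $1-\gamma^j$, they give the tight ratio $(1-e^{-(1-\gamma)})/(1-\gamma)$. That constant and the relax-and-round approach are theirs.

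The minimum of arbitrarily many monotone submodular functions is inapproximable in general [9]. The ratio $1-1/e-\varepsilon$ is available for a constant number of functions [3], and for $o(k/\log^3k)$ functions [17]. We have $2^k$ functions, and also consider a logarithmic objective. Our reductions start from Feige's theorem [5], in the form recorded in [7].

**Sampling and Conditioning.** Wootters [18] used symmetrization and contraction to control all lists of codewords under random sampling of coordinates; see also [16]. For $n$ codewords and $k$ coordinates her error is $O(\sqrt{k\ln n})$, which can far exceed the quantity we must preserve. We combine her method with the PAC-Bayes change of measure [12], [6] and a random reference item, and obtain a relative error. We also borrow the contraction principle [10], the approximation of a consensus string by the majority of a sample [11], and conditioning on high-variance coordinates [15].

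## III. Problem

There are $n$ items and $m$ tags. The tag matrix has $x_{iq}=1$ if item $i$ has tag $q$, and $x_{iq}=0$ otherwise. The current weights $w_i$ are positive rationals, scaled to sum to one. The discount $\gamma\in[0,1)$ is a fixed rational, and $0^0=1$.

*Definition 1:* **Plan.** A plan is a sequence $Q=(q_1,\dots,q_k)$ of tags, with repetition allowed. The weight surviving the answers $\mathbf l\in\{0,1\}^k$, and its worst case, are

$$U(Q\mid\mathbf l)=\sum_i w_i\,\gamma^{\sum_j l_j\oplus x_{iq_j}},\qquad M(Q)=\max_{\mathbf l}U(Q\mid\mathbf l).$$

*Definition 2:* **Decline and Gain.** The decline of $Q$ is $F(Q)=1-M(Q)$, and its gain is $V(Q)=-\ln M(Q)$. Their maxima are $F^*$ and $V^*$, both attained by the same plan $Q^*$.

The decline is the objective of IHS. The gain is the quantity that matters for ranking. Suppose that $\gamma>0$, the weights are uniform, and answers are wrong independently with probability $p$. A target with $Y$ wrong answers has weight $\gamma^Y/n$, so its rank $L$ is at most $nM(Q)\gamma^{-Y}$. As in [19, Theorem 1], this gives

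$$\mathbb E[L]\le n\,e^{-V(Q)}(1-p+p/\gamma)^k .$$

Moreover, if the target is drawn from $w$ and $\gamma=p/(1-p)$, then $\mathbf l$ has probability $(1-p)^kU(Q\mid\mathbf l)$. In that case $V(Q)$ is the min-entropy of the answers minus that of the noise.

**Problem:** The input is the tag matrix, the weights, and $k$ in unary. Let $\rho_F(\gamma)$ be the supremum of all $\rho$ for which some randomized polynomial-time algorithm achieves $\mathbb E F(Q)\ge\rho F^*$ on every input. Define $\rho_V(\gamma)$ in the same way for the gain. We want to determine these two thresholds.

Throughout, we write

$$a=1-\gamma,\qquad \beta=\frac{1-e^{-a}}{a},\qquad\text{and, for }\gamma>0,\quad \eta=\ln\frac1\gamma,\qquad \kappa=\frac a\eta .$$

## IV. Approach

### A. Framework

A *fractional plan* is a vector $z\in\mathbb R_{\ge0}^m$ with $\sum_qz_q=k$. We identify an ordinary plan with its vector of multiplicities. For $y\in\{0,1\}^m$, let $d_z(i,y)=\sum_qz_q(x_{iq}\oplus y_q)$. When $y$ is row $i'$ of the matrix, we write $d_z(i,i')$.

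> **Algorithm 1** Relax and sample.
>
> **Input:** a tag matrix, weights $w$, and a length $k$.
> 1. Optimize a surrogate score over fractional plans $z$.
> 2. Draw $k$ tags independently, choosing $q$ with probability $z_q/k$.
>
> **Output:** the plan formed by these tags.

We say that the output is *sampled from* $z$. If a set of tags has $z$-mass $\lambda$, then the number $N$ of sampled tags in that set satisfies

$$\mathbb E\gamma^{N}=(1-a\lambda/k)^k\le e^{-a\lambda}. \tag{1}$$

Each surrogate below gives a convex program of polynomial size. Unless all tags are constant, $V^*\ge F^*\ge a\min_iw_i$. The ellipsoid method therefore solves these programs in polynomial time to within any fixed fraction of $F^*$ or $V^*$.

### B. Cell Planner

This planner is for the decline. Given a partition of the items into cells, each tag divides each cell into a light side and a heavy side, with ties broken arbitrarily. Let $c_i(z)$ be the $z$-mass of the tags whose light side, in the cell of $i$, contains $i$. For a cell $C$, set

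$$\Phi_C(z)=\sum_{i\in C}w_i\,e^{-ac_i(z)} .$$

Fix $\varepsilon\in(0,1/10)$. Let $\delta=\varepsilon^2$, and let $R$ be the least positive integer with $\gamma^{R/2}\le\varepsilon$.

1. With all items in one cell $C$, minimize $\Phi_C(z)$. If $1-\Phi_C(z)\le a/4$, sample a plan from $z$ and stop.
2. If $k<R/(\varepsilon\delta)$, find an optimal plan by exhaustive search and stop.
3. While some tag divides some cell into two sides of weight at least $\delta$, split that cell and record the tag.
4. Minimize $\max_C\Phi_C(z)$. Ask each recorded tag $R$ times, and fill the remaining positions with independent draws from $z/k$.

### C. Pair Planner

This planner is for the gain. It runs Algorithm 1 to maximize the concave function

$$B(z)=-\ln\sum_{i,i'}w_iw_{i'}\,e^{-a\,d_z(i,i')} .$$

It never examines an answer sequence.

### D. Majority Planner

This planner is for the gain when $\gamma$ is close to one. Let $r$ be the least odd integer with $r-2\ge9/\eta$. Let $\mathcal Y$ consist of the coordinatewise majorities of all $r$-tuples of rows, with repetition allowed. The planner runs Algorithm 1 to maximize the concave function

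$$V_r(z)=\min_{y\in\mathcal Y}\Big(-\ln\sum_iw_i\,\gamma^{d_z(i,y)}\Big).$$

Since $|\mathcal Y|\le n^r$, the running time is polynomial for fixed $\gamma$, with an exponent of order $1/\eta$.

## V. Theoretical Analysis

All lower bounds on $\rho_F$ and $\rho_V$ are unconditional. All upper bounds assume $\mathrm{NP}\ne\mathrm{RP}$, and hold even for uniform weights.

**The Decline.** Take four items of equal weight, and start with the tag $\{1,2\}$. Adding either $\{1\}$ or $\{3\}$ increases the decline by $\gamma a/4$. Adding the other one afterwards increases it by the larger amount $a/4$. So $F$ is not submodular for any $\gamma$. Nevertheless, it has the same threshold as a single concave coverage function.

*Theorem 1:* For every fixed $\gamma\in[0,1)$, the cell planner gives $\rho_F(\gamma)\ge\beta$. If $\mathrm{NP}\ne\mathrm{RP}$, then $\rho_F(\gamma)=\beta$.

**A Variational Form of the Gain.** For a distribution $\nu$ on the items, let $D(\nu)$ be its relative entropy with respect to $w$. Let $s_q(\nu)\le1/2$ be the smaller of the probabilities that $\nu$ gives to the two sides of tag $q$. Put $S_z(\nu)=\sum_qz_qs_q(\nu)$.

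*Lemma 1:* For $\gamma>0$, define

$$V(z)=\min_\nu\{D(\nu)+\eta S_z(\nu)\}. \tag{2}$$

For an ordinary plan this equals the gain. For every fractional plan,

$$V(z)\le V_r(z)\le(1+\sqrt\eta)\,V(z).$$

Thus a plan has small gain precisely when some distribution close to $w$ is poorly split by it.

**The Gain when $\gamma$ is Small.** The pair planner turns out to be asymptotically optimal here.

*Theorem 2:* For every fixed $\gamma\in(0,1)$, the pair planner gives $\rho_V(\gamma)\ge\kappa/2$. If $\eta\ge2$, it gives

$$\rho_V(\gamma)\ge(1-1/\eta)^2\kappa .$$

If $\mathrm{NP}\ne\mathrm{RP}$, then $\rho_V(\gamma)\le\kappa$ and $\rho_V(0)=0$. Under this assumption, as $\gamma\to0$,

$$\ln(1/\gamma)\le1/\rho_V(\gamma)\le\ln(1/\gamma)+2+o(1).$$

**The Gain when $\gamma$ is Close to One.** Suppose first that the answers are fixed by one vector $y$. Maximizing $-\ln\sum_iw_ie^{-ad_z(i,y)}$ and sampling then achieves the ratio $\kappa=1-O(\eta)$ up to numerical error. This follows from (1), the identity $e^{-ad}=(\gamma^d)^\kappa$, and Jensen's inequality. Theorem 1 might suggest that the same ratio survives adversarial answers. It does not, and the following inequality is the key to the correct rate.

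*Lemma 2:* Let $Q$ be sampled from $z$, let $\theta>0$, and put $\varphi=\cosh(2\theta)-1$. There is a positive random variable $Z$ with $\mathbb EZ\le1$ such that, for all $\nu$ simultaneously,

$$\theta\big(S_z(\nu)-S_Q(\nu)\big)\le2\varphi S_z(\nu)+2D(\nu)+\ln Z .$$

The inequality has no explicit dependence on $n$, $m$ or $k$. Each distribution pays only for its own split and its own distance from $w$.

*Theorem 3:* Fix $\gamma$ with $0<\eta\le1/25$. The majority planner gives

$$\rho_V(\gamma)\ge1-5\sqrt\eta .$$

If $\mathrm{NP}\ne\mathrm{RP}$, then

$$\rho_V(\gamma)\le1-\sqrt\eta/70 .$$

Since $\eta\sim1-\gamma$ as $\gamma\to1$, the loss has order $\sqrt{1-\gamma}$.

## VI. Conclusion and Future Work

We determined the approximation threshold of the IHS lookahead for every fixed discount. For its logarithmic version, we found the asymptotic threshold at $\gamma\to0$ and the order of the loss at $\gamma\to1$. The discount, introduced to forgive mistakes, is also what makes a constant-factor guarantee on the gain possible.

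The exact value of $\rho_V(\gamma)$ remains open for $0<\gamma<1$, as does the constant in front of the square root. It would also be useful to make the exponent in the running time of the majority planner independent of $\gamma$. Finally, our guarantees concern the score of one plan. We have not bounded the length of a session that replans after each answer, and we report no experiments.

## VII. Appendix

We use two published results. The first is the Gibbs variational formula [2]: for real numbers $f_i$,

$$-\ln\sum_iw_ie^{-f_i}=\min_\nu\{D(\nu)+\mathbb E_\nu f\}, \tag{3}$$

and the minimizer is $\nu_i\propto w_ie^{-f_i}$. The second is Feige's theorem [5], as stated in [7, Section 2].

**Covering hardness.** *Fix $\varepsilon>0$. Consider systems of $O(k_0)$ subsets of an $N$-element universe, all of the same constant size $s_0$. It is NP-hard to distinguish between the following cases.*

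- *Yes: some $k_0$ sets partition the universe.*
- *No: any $\ell\le2k_0$ sets leave at least a fraction $(1-1/k_0)^\ell-\varepsilon$ of the universe uncovered.*

We may assume that $N=s_0k_0$, since otherwise the instance is not a Yes instance. We may also assume that $k_0$ is large, since otherwise exhaustive search decides it.

No plan exceeds the optimum. Hence an algorithm with expected ratio at least $\rho+2\varepsilon'$ attains the ratio $\rho+\varepsilon'$ with probability at least $\varepsilon'$. Both reductions below use this fact.

### A. Lemma 1

*Proof:* By (3),

$$-\ln U(Q\mid\mathbf l)=\min_\nu\Big\{D(\nu)+\eta\sum_j\nu(i:x_{iq_j}\ne l_j)\Big\}.$$

Minimizing over each $l_j$ gives (2). The same argument gives

$$V(z)=\min_{y\in\{0,1\}^m}\Big(-\ln\sum_iw_i\gamma^{d_z(i,y)}\Big),$$

so $V(z)\le V_r(z)$.

Now let $\nu$ attain (2), and let $y$ be the majority of $r$ independent rows drawn from $\nu$. Fix a tag $q$, and put $s=s_q(\nu)$ and $u=1-2s$. By the Chernoff bound, $y_q$ takes the minority value with probability at most $(4s(1-s))^{r/2}=(1-u^2)^{r/2}$. Since $1-u^2\le4s$,

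$$\mathbb E\,\nu(i:x_{iq}\ne y_q)\le s+4su\,e^{-u^2(r-2)/2}\le s\Big(1+\frac4{\sqrt{e(r-2)}}\Big)\le s(1+\sqrt\eta).$$

Some $y\in\mathcal Y$ therefore has $\sum_i\nu_id_z(i,y)\le(1+\sqrt\eta)S_z(\nu)$. Applying (3) to this $y$ proves the upper bound on $V_r(z)$. ■

### B. Theorem 1

*Proof:* For a cell $C$, let $U_C(Q)=\sum_{i\in C}w_i\gamma^{c_i(Q)}$. This is the weight left in $C$ when every answer agrees with the heavy side in $C$. In particular, $U_C(Q)\le M(Q)$.

For every integer $c\ge0$,

$$\frac{1-e^{-ac}}{1-e^{-a}}=\sum_{j=0}^{c-1}e^{-aj}\ge\sum_{j=0}^{c-1}\gamma^j=\frac{1-\gamma^c}{a}.$$

Thus $e^{-ac}\le1-\beta+\beta\gamma^c$. For every cell of any partition, it follows that

$$\Phi_C(Q^*)\le(1-\beta)w(C)+\beta U_C(Q^*)\le1-\beta F^*. \tag{4}$$

**Small decline.** In step 1 there is one cell $C$. An answer that agrees with a light side causes a decline of at least $a/2$. Every plan therefore satisfies

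$$\min\{a/2,\,1-U_C(Q)\}\le F(Q)\le1-U_C(Q). \tag{5}$$

Let $\tau=1-\Phi_C(z)$ be the computed value. By (4), and allowing for numerical error, $\tau\ge(\beta-\varepsilon)F^*$. By (1), a sampled plan has $\mathbb E[1-U_C(Q)]\ge\tau$.

If $\tau\le a/4$, then $F^*<a/2$, because $\beta-\varepsilon>1/2$. Then (5) forces $F(Q)=1-U_C(Q)$ for every plan, so $\mathbb EF(Q)\ge(\beta-\varepsilon)F^*$.

If $\tau>a/4$, then (5) shows that $F^*\ge a/4$. An additive guarantee is then enough. Step 2 is exact and takes polynomial time, so it remains to analyze steps 3 and 4.

**Large decline.** Every cell has weight at least $\delta$, so fewer than $1/\delta$ tags are recorded. The sampled part $Q'$ of the plan thus has length at least $(1-\varepsilon)k$. In the final partition, every light side has weight less than $\delta$.

Items in different cells disagree on a recorded tag, which is asked $R$ times. For any answers, at most one cell therefore contains an item with fewer than $R/2$ mismatches on the recorded tags. The other cells together retain weight at most $\varepsilon$.

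Next fix a cell $C$. Among the answers to $Q'$ that leave the most weight in $C$, choose a sequence with the fewest light answers. If it has none, it leaves $U_C(Q')$.

Otherwise consider one light answer. Let $b_1$ and $b_2$ be the weights of the light and heavy sides of that question after all the other answers to $Q'$. Reversing the answer must strictly reduce the surviving weight, so $\gamma b_1+b_2<b_1+\gamma b_2$. Hence $b_2<b_1<\delta$, and at most $2\delta$ survives in $C$. We conclude that the whole plan satisfies

$$M(Q)\le\varepsilon+2\delta+\max_CU_C(Q'). \tag{6}$$

As in (1), and by convexity of the exponential,

$$\mathbb EU_C(Q')\le\sum_{i\in C}w_ie^{-(1-\varepsilon)ac_i(z)}\le\Phi_C(z)+\varepsilon .$$

Let $\Delta_j$ be the increase in $U_C(Q')$ when the $j$th sampled tag is deleted. Then $0\le\Delta_j\le\delta$. Writing $c_i=c_i(Q')$,

$$\sum_j\Delta_j=\sum_{i\in C,\ c_i\ge1}w_i\,c_i\,a\gamma^{c_i-1}\le\sum_{i\in C}w_i(1-\gamma^{c_i})\le w(C).$$

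The Efron–Stein inequality [2] gives $\operatorname{Var}U_C(Q')\le\mathbb E\sum_j\Delta_j^2\le\delta\,w(C)$. These variances sum to at most $\varepsilon^2$, so

$$\mathbb E\max_CU_C(Q')\le\max_C\mathbb EU_C(Q')+\varepsilon .$$

Combine this with (4) and (6), allowing a numerical error of $\varepsilon$. We obtain

$$\mathbb EF(Q)\ge\beta F^*-5\varepsilon\ge(\beta-20\varepsilon/a)F^* .$$

Since $\varepsilon$ is arbitrary, $\rho_F\ge\beta$.

**Hardness.** Given a covering instance, take its elements as items, its sets as tags, uniform weights, and $k=k_0$.

In the Yes case, use the partition as the plan. Answering "no" throughout leaves weight $\gamma$. Giving $j\ge1$ answers "yes" leaves

$$\frac jk\gamma^{j-1}+\Big(1-\frac jk\Big)\gamma^{j+1}\le\frac1{ak}+\gamma .$$

Hence

$$M(Q^*)\le\gamma+\frac1{ak}. \tag{7}$$

In the No case, take any plan and retain each of its questions independently with probability $a$. The expected fraction of elements left uncovered is exactly $U(Q\mid\mathbf 0)$. The number $\ell$ of retained questions is binomial. For large $k$, we get

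$$M(Q)\ge U(Q\mid\mathbf0)\ge\mathbb E(1-1/k)^\ell-\varepsilon=(1-a/k)^k-\varepsilon\ge e^{-a}-2\varepsilon. \tag{8}$$

Suppose an algorithm has a ratio greater than $\beta=(1-e^{-a})/a$. Choose $\varepsilon$ small enough. By (7), on Yes instances the algorithm returns a plan with $U(Q\mid\mathbf0)<e^{-a}-2\varepsilon$ with constant probability. This condition can be checked in polynomial time, and by (8) it never holds on No instances. Thus $\mathrm{NP}=\mathrm{RP}$. ■

### C. Theorem 2

*Proof:* **Hardness.** Take logarithms in (7) and (8). As $\varepsilon\to0$ and $k\to\infty$, the ratio between the No and Yes bounds on the gain tends to $a/\eta=\kappa$ when $\gamma>0$. It tends to $0$ when $\gamma=0$. The same test on $U(Q\mid\mathbf0)$ proves both upper bounds.

**Sampling.** Now let $\gamma>0$, and put

$$P(Q)=\sum_{i,i'}w_iw_{i'}\gamma^{d_Q(i,i')} .$$

Apply (3) on pairs of items with the trial distribution $\nu\otimes\nu$. Two independent items disagree on $q$ with probability $2s_q(1-s_q)\le2s_q$. So $-\ln P(Q)\le2D(\nu)+2\eta S_Q(\nu)$ for every $\nu$, and therefore $V(Q)\ge-\frac12\ln P(Q)$. By (1) and Jensen's inequality, a plan sampled from $z$ satisfies

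$$\mathbb EV(Q)\ge B(z)/2. \tag{9}$$

It remains to bound $B(Q^*)$ from below. The quantity $P(Q^*)$ is an average of values $U(Q^*\mid\mathbf l)$, with $\mathbf l$ the truthful answers of a random item. So $P(Q^*)\le M(Q^*)$. Since $\kappa\le1$, Jensen's inequality gives

$$e^{-B(Q^*)}\le P(Q^*)^\kappa\le M(Q^*)^\kappa .$$

Thus $B(Q^*)\ge\kappa V^*$, which proves $\rho_V\ge\kappa/2$.

For $\eta\ge2$, we now recover almost all of the factor 2. Let $\xi_i\in\{0,1\}^k$ list the truthful answers of item $i$ to $Q^*$. Then $d_{Q^*}(i,i')=\|\xi_i-\xi_{i'}\|^2$. Define the total variance

$$T(\nu)=\mathbb E_\nu\|\xi-\mathbb E_\nu\xi\|^2=\sum_js_{q_j}(\nu)\big(1-s_{q_j}(\nu)\big).$$

**Variance bounds the gain.** We claim that, for every $\nu$,

$$V^*\le D(\nu)+\frac{\eta^2}{\eta-1}\,T(\nu). \tag{10}$$

We use induction on the size of the support. If every $s_{q_j}(\nu)\le1/\eta$, then (10) follows directly from (2).

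Otherwise, condition $\nu$ on the value of a coordinate with $s_{q_j}(\nu)>1/\eta$. On average over that value, $D$ increases by its entropy, which is at most $\ln2$. By the law of total variance, $T$ decreases on average by at least $s_{q_j}(1-s_{q_j})\ge(\eta-1)/\eta^2$. The right side of (10) therefore does not increase on average. Both conditional distributions have smaller support, which completes the induction.

**Finding a distribution of small variance.** Let

$$\pi(i,i')\propto w_iw_{i'}e^{-a\|\xi_i-\xi_{i'}\|^2}.$$

Let $K$ be its relative entropy with respect to $w\otimes w$, and let $\Delta=\mathbb E_\pi\|\xi_i-\xi_{i'}\|^2$. By (3), $B(Q^*)=K+a\Delta$.

Put $t=\lceil\eta/2\rceil$. Draw $I$ from the first marginal of $\pi$. Then draw $J_1,\dots,J_t$ independently from $\pi(\cdot\mid I)$. Consider two random distributions:

- $\nu'$ is the law of $J_1$ given $I$;
- $\nu''$ is the law of $I$ given $J_1,\dots,J_t$.

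By the chain rule, the law of $(I,J_1,\dots,J_t)$ has relative entropy at most $tK$ with respect to $w^{\otimes(t+1)}$. The chain rule also shows that $\mathbb ED(\nu')$ and $\mathbb ED(\nu'')$ are both at most $tK$.

Let $v=\mathbb ET(\nu')$. The conditional mean minimizes squared error, so

$$\mathbb ET(\nu'')\le\mathbb E\Big\|\xi_I-\frac1t\sum_{j=1}^t\xi_{J_j}\Big\|^2=\Delta-v+\frac vt .$$

One of $\nu'$ and $\nu''$ therefore has expected variance at most

$$\frac{\Delta}{2-1/t}\le\frac{\eta\Delta}{2(\eta-1)} .$$

Average (10) over that random distribution. Since $t\le(\eta+2)/2\le\eta^3/(2(\eta-1)^2)$, we get

$$V^*\le tK+\frac{\eta^3}{2(\eta-1)^2}\,\Delta\le\frac{\eta^3}{2a(\eta-1)^2}\,B(Q^*).$$

Together with (9), this gives $\rho_V\ge(1-1/\eta)^2\kappa$. The asymptotic statement follows because $1/\kappa=\eta+o(1)$ as $\gamma\to0$, and $1/\kappa\ge\eta$. ■

### D. Lemma 2

*Proof:* Fix a reference item $h$, and let $u_q(\nu)=\nu(i:x_{iq}\ne x_{hq})$. This function is linear in $\nu$, and $s_q=\min\{u_q,1-u_q\}$. Define

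$$A(\nu)=-\varphi\sum_qz_qu_q(\nu)-D(\nu),$$

$$Z_h=\exp\max_\nu\big\{\theta\big(S_z(\nu)-S_Q(\nu)\big)+A(\nu)\big\}.$$

We first show that $\mathbb EZ_h\le1$.

**Symmetrization.** Let $Q'$ be an independent copy of $Q$, and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. We have $\mathbb ES_{Q'}(\nu)=S_z(\nu)$. Jensen's inequality and the exchangeability of $q_j$ and $q'_j$ give

$$\mathbb EZ_h\le\mathbb E\exp\max_\nu\Big\{\theta\sum_j\sigma_j\big(s_{q'_j}(\nu)-s_{q_j}(\nu)\big)+A(\nu)\Big\}.$$

Separate the two sums, giving half of $A$ to each. The Cauchy–Schwarz inequality then yields

$$\mathbb EZ_h\le\mathbb E\exp\max_\nu\Big\{2\theta\sum_j\sigma_js_{q_j}(\nu)+A(\nu)\Big\}. \tag{11}$$

**Contraction.** We replace $s_{q_j}$ by $u_{q_j}$ in (11), one index at a time. Condition on everything except $\sigma_j$. Put $f=2\theta s_{q_j}$ and $g=2\theta u_{q_j}$, and let $H(\nu)$ collect the other terms. Then

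$$0\le f\le g,\qquad |f(\nu)-f(\nu')|\le|g(\nu)-g(\nu')| .$$

Let $\alpha_\pm=\max(H\pm f)$ and $\alpha'_\pm=\max(H\pm g)$. The first property gives $\alpha_-\le\alpha_+\le\alpha'_+$. If $\nu$ and $\nu'$ attain $\alpha_+$ and $\alpha_-$, the second gives

$$\alpha_++\alpha_-\le H(\nu)+H(\nu')+|g(\nu)-g(\nu')|\le\alpha'_++\alpha'_- .$$

With $b=\alpha'_+-\alpha_+\ge0$, it follows that

$$e^{\alpha'_+}+e^{\alpha'_-}\ge e^{\alpha_++b}+e^{\alpha_--b}\ge e^{\alpha_+}+e^{\alpha_-}.$$

So no replacement decreases the expectation.

After all replacements, the expression being maximized is linear in $\nu$ apart from $-D(\nu)$. Formula (3) evaluates it, and gives

$$\begin{aligned}
\mathbb EZ_h&\le\sum_iw_i\,e^{-\varphi d_z(i,h)}\;\mathbb E\exp\Big(2\theta\sum_j\sigma_j(x_{iq_j}\oplus x_{hq_j})\Big)\\
&=\sum_iw_i\,e^{-\varphi d_z(i,h)}\Big(1+\frac{\varphi\,d_z(i,h)}k\Big)^k\le1 .
\end{aligned}$$

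**Averaging the reference item.** Set $Z=\sum_hw_hZ_h$, so that $\mathbb EZ\le1$. For every $\nu$ and $h$,

$$\theta\big(S_z(\nu)-S_Q(\nu)\big)\le\varphi\sum_qz_qu_q(\nu)+D(\nu)+\ln Z_h .$$

Average this inequality with $h$ drawn from $\nu$ itself. The average of $u_q(\nu)$ is $2s_q(1-s_q)\le2s_q$. By (3), the average of $\ln Z_h$ is at most $D(\nu)+\ln Z$. This proves the lemma. ■

### E. Theorem 3

*Proof:* **Algorithm.** Apply Lemma 2 with $\theta=\sqrt{\eta/2}$. For every $\nu$,

$$D(\nu)+\eta S_Q(\nu)\ge\Big(1-\frac{2\eta}\theta\Big)D(\nu)+\Big(1-\frac{2\varphi}\theta\Big)\eta S_z(\nu)-\frac\eta\theta\ln Z .$$

For $\eta\le1/25$, both $2\eta/\theta=4\theta$ and $2\varphi/\theta=4\sinh^2(\theta)/\theta$ are at most $3\sqrt\eta$. Minimize over $\nu$ and use $\mathbb E\ln Z\le0$. We obtain

$$\mathbb EV(Q)\ge(1-3\sqrt\eta)\,V(z).$$

By Lemma 1, $\max_zV_r(z)\ge V^*$, so the planner can compute $z$ with $V_r(z)\ge(1-\sqrt\eta)V^*$. Lemma 1 also gives $V(z)\ge(1-\sqrt\eta)V_r(z)$. Hence $\mathbb EV(Q)\ge(1-5\sqrt\eta)V^*$.

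**Construction for hardness.** Take a covering instance with $\varepsilon=1/50$. Since $k_0$ is large, in the No case any $2k_0$ or fewer sets leave at least $N/10$ elements uncovered. Below, $\eta$ is fixed and $N\to\infty$. Put

$$t=\lceil(\ln N)/\eta\rceil,\qquad G=N^3,\qquad\zeta=\sqrt{\eta/10}.$$

Call a $t$-tuple of elements *spread* if its entries are distinct and no set contains two of them. Only $O(N)$ pairs of elements are equal or lie in a common set. A uniform tuple is therefore spread with probability $1-O(t^2/N)$.

Draw $G$ independent uniform spread tuples. The items are the pairs $(g,\omega)$ with $g\in\{1,\dots,G\}$ and $\omega\in\{0,1\}^t$, all of equal weight. There are $N^{O(1/\eta)}$ of them. The items with a given $g$ form a *group*. There are two kinds of tags.

- Each set gives a *set tag*. Its value on $(g,\omega)$ is $\omega_j$ if the set contains entry $j$ of tuple $g$. Its value is $0$ if the set contains no entry of that tuple.
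- Each of the $\lceil\log_2G\rceil$ binary digits of $g-1$ gives an *index tag*.

Let $R$ be the least integer with $\gamma^{R/2}\le\gamma^t/G$, and put

$$k=k_0+R\lceil\log_2G\rceil=(1+o(1))k_0 .$$

**The Yes case.** Ask the sets of the partition, and ask each index tag $R$ times. For any answers, all groups but at most one have at least $R/2$ mismatches on the index tags. Together those groups retain weight at most $\gamma^t/G$.

In the remaining group, each bit $\omega_j$ is asked exactly once. That group retains weight at most $((1+\gamma)/2)^t/G$. Using $(1+\gamma)/2\le e^{-\eta/2+\eta^2/8}$, we get

$$V^*\ge\ln G+t\Big(\frac\eta2-\frac{\eta^2}8\Big)-\ln2=\Big(\frac72-\frac\eta8\Big)\ln N-O(1). \tag{12}$$

**Plans that cover poorly.** Call a plan *poor* if the sets it asks leave at least $N/10$ elements uncovered. We show that, with probability $1-o(1)$ over the tuples, every poor plan satisfies

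$$V(Q)\le\Big(\frac72-\frac\zeta4\Big)\ln N+O(1). \tag{13}$$

Fix a poor plan. Let $c(e)$ be the number of its sets that contain the element $e$, counted with multiplicity. The mean of $c$ over the universe is at most $k/k_0=1+o(1)$.

Let $\mu$ choose a uniform uncovered element with probability $\zeta$, and a uniform element otherwise. Its density with respect to the uniform distribution is bounded by a constant and has second moment at most $1+10\zeta^2=1+\eta$. Also, $\mathbb E_\mu c\le(1-\zeta)(1+o(1))$.

Let $\mathcal A$ be the set of spread tuples $(e_1,\dots,e_t)$ with

$$\sum_jc(e_j)\le(1-\zeta/2)\,t .$$

By Markov's inequality, this bound on the sum holds with probability at least $\zeta/2-o(1)$ under $\mu^{\otimes t}$. A tuple from $\mu^{\otimes t}$ fails to be spread with probability $O(t^2/N)$. Hence $\mu^{\otimes t}(\mathcal A)\ge\zeta/3$ for large $N$.

By the Cauchy–Schwarz inequality, a uniform tuple lies in $\mathcal A$ with probability at least

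$$(\zeta/3)^2(1+\eta)^{-t}=\Omega(1/N).$$

Conditioning on being spread only increases this probability. So all $G$ tuples miss $\mathcal A$ with probability at most $e^{-\Omega(N^2)}$. There are only $e^{O(N\log N)}$ possible multiplicity vectors of set tags. By a union bound, with probability $1-o(1)$ every poor plan has a group whose tuple lies in its set $\mathcal A$.

Let $\nu$ be uniform on that group. Then $D(\nu)=\ln G$. The index tags do not split $\nu$. A set tag splits it in half if the set contains an entry of the tuple, and otherwise does not split it. Thus $S_Q(\nu)=\frac12\sum_jc(e_j)$, and (2) gives (13).

**Conclusion.** For $\eta\le1/25$, the ratio of the leading coefficients in (13) and (12) satisfies

$$\frac{7/2-\zeta/4}{7/2-\eta/8}\le1-\frac{2\zeta-\eta}{28}\le1-\frac{\sqrt\eta}{70}.$$

On Yes instances, an algorithm with a larger ratio would therefore return a plan that is not poor, with probability bounded away from zero. On No instances every plan is poor, since $k\le2k_0$. Whether a plan is poor can be checked directly, so such an algorithm would imply $\mathrm{NP}=\mathrm{RP}$. ■
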